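# Online AUPRC Maximization without Per-Example State Needs $\epsilon^{-4}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Online and serverless methods for maximizing the area under the precision-recall curve (AUPRC) store a few model-sized vectors and nothing about individual examples. SLATE-M, due to Wu, Hu, Pei and Huang, uses $O(\epsilon^{-5})$ samples in this way, and later debiasing techniques reach $\tilde O(\epsilon^{-3})$. These bounds require the denominator of the precision to stay above a constant, which the online problem does not guarantee.

We determine the complexity without that requirement, for the same squared hinge objective with bounded, Lipschitz and smooth scores. The task is to find an $\epsilon$-stationary point whose value is essentially no worse than the initial one. In dimension $d$, every algorithm with $Md$ bits of state and a replay buffer of $B$ examples needs $\Omega(\epsilon^{-4}/(M+B))$ samples, for $M+B$ up to order $1/\epsilon$. A serverless gradient method with $O(d\log(1/\epsilon))$ bits and no buffer uses $\tilde O(\epsilon^{-4})$. Hence the optimal exponent at near-linear memory is 4, and variance reduction cannot lower it. Even with unlimited memory, single-pass algorithms with polynomially many query points need $\tilde\Omega(\epsilon^{-7/2})$ samples, and the rate $\epsilon^{-3}$ requires a buffer of $\Omega(1/\epsilon)$ examples.

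## 1 Introduction

Classifiers for imbalanced data are often judged by AUPRC and trained on a smooth surrogate of average precision. The surrogate averages a ratio of two expectations over the positive examples. The first methods with guarantees keep a running estimate of these expectations for every positive example [15, 17].

Wu et al. [19] pointed out that such state is unavailable when data arrive as streams at many parties. Their algorithms SLATE and SLATE-M use each example once and draw $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$ samples in total. Debiasing has since lowered the rate for general problems of this form to $\tilde O(\epsilon^{-3})$ [7, 9]. Variance reduction gives the same rate for cross-entropy and for pairwise AUROC losses [6], so it may appear that giving up per-example state costs nothing.

However, these analyses treat the ratio as a Lipschitz and smooth function, which requires a lower bound on its denominator. In a finite data set, such a bound comes from comparing an example with itself, and it shrinks as the data set grows. A stream has no such term. The denominator is small precisely for the top-ranked positives. This leads to our question: **how many samples does online AUPRC maximization need when only the scores are assumed to be regular?**

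A lower bound faces three obstacles. First, every score is smooth, which excludes the oracles behind the known $\epsilon^{-4}$ bound [1]. Second, positives with a small denominator are rare, so they change the objective too little to form a long hard instance themselves. Third, an algorithm can memorize linear approximations of their scores. We let the common examples form a chain of locks and let the rare ones hold the keys. Our contributions are as follows.

- We prove an $\Omega(\epsilon^{-4}/(M+B))$ sample lower bound for randomized algorithms with $Md$ bits of state and $B$ stored examples. It allows any batch size, any number of query points and any network.
- We match it up to logarithms at near-linear memory, by a serverless method with linear speedup. This improves on $O(\epsilon^{-5})$ and needs no bound on the denominator.
- We prove an $\tilde\Omega(\epsilon^{-7/2})$ lower bound for single-pass algorithms with unlimited memory. Thus online AUPRC maximization is polynomially harder than online AUROC maximization with the same loss and scores.

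## 2 Related work

### 2.1 AUPRC Maximization

The methods of [15, 17, 11] treat finite data sets, keep per-example state, and have bounds that grow with the number of examples. The online formulation is due to [19], and [20] extends it to federated learning. We know of no earlier sample lower bound for stationary points of this objective.

### 2.2 Conditional Stochastic Optimization

For Lipschitz and smooth outer functions, Hu et al. [10] obtained $O(\epsilon^{-5})$. Multilevel Monte Carlo and extrapolation improved this to $\tilde O(\epsilon^{-4})$ [8], $O(\epsilon^{-7/2})$ [7] and $\tilde O(\epsilon^{-3})$ [9]. Our lower bounds show that the last rate cannot hold uniformly for online AUPRC.

The $\Omega(\epsilon^{-5})$ bound of [10], which [19] invokes for optimality, concerns an oracle that returns biased gradients. It does not restrict algorithms that see individual scores.

### 2.3 Lower Bounds and Memory

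We take chains with hidden directions from Carmon et al. [4]. From Arjevani et al. [1] we take progress that depends on rare samples, and the smooth selection of the last active link. Their bound for smooth sample functions is $\Omega(\epsilon^{-3})$.

Forcing an algorithm to relearn a random matrix many times is the idea of Marsden et al. [12]; see also [5, 13]. Those results concern query complexity in nonsmooth convex optimization. Our union bound over memory states follows Borodin and Cook [3]. The new ingredient is the lock, and its realization by the precision of top-ranked positives.

## 3 Preliminary

### 3.1 Serverless Online Learning

**Notations.** Norms are Euclidean, $e_i$ is the $i$th basis vector, and $t_+=\max\{t,0\}$. A function is *$L$-regular* if it and its gradient are both $L$-Lipschitz. Node $n\in[N]$ of a connected network has a distribution $\mathcal D_n$ of examples $(z,y)$ with $y\in\{0,1\}$. We write $\mathcal D_n^+$ for its law given $y=1$. The model $x\in\mathbb R^d$ gives $z$ the score $h(x;z)$. One *sample* consists of one draw from $\mathcal D_n^+$ and an independent draw from $\mathcal D_n$.

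**Definition 1.** An *$(M,B,Q)$-algorithm* keeps a state of $Md$ bits and a buffer of at most $B$ examples. Each round has three steps.

1. It chooses a nonempty list of query points as a function of its state.
2. It draws fresh samples one at a time, at nodes of its choice, until it decides to stop. It may draw none. For every fresh or buffered example, it sees the label and the values of $h$ and $\nabla h$ at all the chosen points.
3. It computes a new state and selects a new buffer from these examples, or it outputs a point.

It uses at most $Q$ query points in total. Computation, working memory within a round, the round number and a random seed are free. We write $M=\infty$ for an unrestricted state.

The state is the joint state of all nodes, and communication is free. SLATE and SLATE-M with $b$-bit numbers have $M=O(Nb)$ and $B=0$.

### 3.2 AUPRC

With margin $s$, the objective of [19] is built from
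$$
\ell(x;z,z')=\big(s-h(x;z)+h(x;z')\big)_+^2,\qquad
g_n(x;z)=\mathbb E_{(z',y')\sim\mathcal D_n}\,\ell(x;z,z').
$$
The surrogate precision and the function to be minimized are
$$
\pi_n(x;z)=\frac{\mathbb E_{(z',y')\sim\mathcal D_n}[\,y'\ell(x;z,z')\,]}{g_n(x;z)},\qquad
F=\frac1N\sum_{n=1}^NF_n,\quad F_n(x)=-\mathbb E_{z\sim\mathcal D_n^+}\pi_n(x;z).
$$

## 4 Algorithm and Hard Instances

### 4.1 Serverless Gradient Descent with Rejection Sampling

At node $n$, draw $z\sim\mathcal D_n^+$. Then draw examples from $\mathcal D_n$, accepting each with probability $\ell(x;z,z')/4$, until two examples $(z_1,y_1)$ and $(z_2,y_2)$ are accepted. Return
$$
X=(y_2-y_1)\,\frac{\nabla\ell(x;z,z_1)}{\ell(x;z,z_1)}.\tag{1}
$$
This is the classical likelihood-ratio estimator combined with rejection sampling. Sampling until a margin is violated also appears in [18].

**Algorithm 1.** Start at $x=0$ and repeat the following steps.

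1. Each node computes $J$ independent means of $n_0$ copies of (1).
2. The nodes average these along a spanning tree, obtaining $\bar X_1,\dots,\bar X_J$.
3. They select the $\bar X_j$ at the center of the smallest ball that contains more than half of these vectors, as in [14]. They round it to the nearest $\hat g\in\frac{\epsilon}{4\sqrt d}\mathbb Z^d$.
4. If $\|\hat g\|\le3\epsilon/4$, they output $x$. Otherwise they set $x\leftarrow x-\hat g/S_F$.

The parameters $J$, $n_0$ and $S_F$ are given in Lemma 1 and Appendix B.

### 4.2 Hard Instances

All nodes have the same distribution, with positive rate $p$. Fix a smooth nondecreasing $\Gamma$ with $\Gamma=0$ on $(-\infty,\frac12]$, $\Gamma=1$ on $[1,\infty)$ and $\Gamma'\le3$. Define the soft clip
$$S_b(t)=\int_0^t\big(1-\Gamma(|t'|/b)\big)\,dt'.$$
It is odd and nondecreasing, is bounded by $b$, and equals $t$ for $|t|\le b/2$.

**The data.** Put
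$$
a=\frac{\min\{s,1-s\}}4,\quad \varrho=\frac{1-p}p,\quad
\Phi(t)=\frac{-s^2}{s^2+\varrho(1-a-t)^2},\quad
\lambda_0=\min_{s^2/4\le\alpha\le9s^2/4}\frac{\alpha\varrho}{(\alpha+\varrho)^2}.
$$
Since $\Phi'<0$ on $[0,a]$, we can fix $\Delta>0$ with $\Phi(a/2)\pm2\Delta\in\Phi([0,a])$. Given functions $G,q_1,\dots,q_k$ of $x$ and a mass $\mu$, there are $2k+2$ types of example.

| Type | Mass within its class | Score |
|---|---|---|
| negative | $1$ | $1-a-s$ |
| common positive | $1-\mu$ | $h_0=\Phi^{-1}\big(\Phi(a/2)+S_{2\Delta}(G)\big)$ |
| rare positive $(i,\pm)$, $i\in[k]$ | $\mu/(2k)$ each | $1-a\mp S_a(q_i)$ |

In effect, the common positive contributes $G$ to the objective, and the rare positives pull each $q_i$ toward zero.

**Parameters.** For an integer $k$ and a large constant $C_1\ge2$, set
$$
\kappa=\frac{\lambda_0}{88},\qquad \delta=\frac{26k\epsilon}{\kappa^2},\qquad \mu=\frac{4\delta^2}k,\qquad R=\epsilon^{-2},\qquad T=\Big\lfloor\frac{\Delta}{24\epsilon r}\Big\rfloor .
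$$
We use two families of instances. Each has a link length $r$, a linear isometry $A$, and independent *keys* $\sigma_1,\dots,\sigma_T\in\{\pm\delta/\sqrt k\}^k$. The block dimension $D$ is chosen in Appendix C.

- **Family I.** Here $r=C_1\delta$ and $x=(w,v,c)\in\mathbb R^{TD}\times\mathbb R^{TD}\times\mathbb R^k$. The isometry $A:\mathbb R^k\to\mathbb R^{TD}$ is uniformly random. Each key is $\delta b_j$ for a uniform $j\in[k]$, where $b_1,\dots,b_k$ are the fixed vectors of Lemma 3.
- **Family II.** Here $r=\max\{C_1\delta,\mu^{1/4}\}$ and $x=(w,v)\in\mathbb R^{TD}\times\mathbb R^k$. The map $A$ is the identity, and the keys have independent uniform signs. The symbol $c$ stands for the function $\sigma(w)$ defined below.

**The chain.** Split $w$ into $T$ blocks of dimension $D$. Let $u_t$ be an independent uniform unit vector in block $t$, and put
$$
\tau_t=\big(1-\Gamma(\|w\|/2R)\big)\langle u_t,w\rangle,\qquad
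\gamma_0=1,\quad \gamma_t=\Gamma(|\tau_t|/r),
$$
$$
\omega_t=\gamma_{t-1}\prod_{i=t}^T(1-\gamma_i),\qquad
\sigma(w)=\sum_{t=1}^T\omega_t\sigma_t,\qquad
\Theta_t(v)=1-\Gamma\big(2\|v-A\sigma_t\|/\delta\big).
$$
Let $\beta=S_\delta$ and $\zeta=S_{2r}-S_\delta$. Then $\zeta',\beta'\in[0,1]$, and
$$
\zeta(t)=0\ \text{ if }|t|\le\tfrac\delta2,\qquad
\zeta'(t)=1\ \text{ if }\delta\le|t|\le r,\qquad
\zeta'(t)+\beta'(t)=1\ \text{ if }|t|\le r.\tag{2}
$$
Let $\Pi$ be the projection onto the ball of radius $\delta$. Let $H$ be the Huber function, defined by $H(0)=0$ and $\nabla H=\Pi$. Finally, set $q=A^\top v-c$ and
$$
G=-4\epsilon\sum_{t=1}^T\big[\zeta(\tau_t)+\omega_t\Theta_t(v)\beta(\tau_t)\big]+\frac\kappa kH(v)+\frac1kH\big(c-\sigma(w)\big)+2\Delta\,\Gamma(\|w\|/R).\tag{3}
$$

A point *fits lock $t$* if $\|v-A\sigma_t\|\le\delta/2$. While $\tau_t$ is small, only such a point can reveal $u_t$. In Family I the common positive reveals the current key, but $A$ is too large to remember. In Family II the key must be read from the rare positives. Their scores must be smooth, so the key changes slowly and the chain has fewer links.

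## 5 Theoretical Analysis

### 5.1 Assumptions

We fix $s,p\in(0,1)$. The constants $C$ and $c_0$, and those hidden in asymptotic notation, depend only on $s$ and $p$.

**Assumption 1.** For every $z$, the score $h(\cdot;z):\mathbb R^d\to[0,1]$ is $1$-regular.

**Assumption 2.** Every $\mathcal D_n$ has positive rate at least $p$.

Then $\ell$ is bounded, Lipschitz and smooth, and $\ell(x;z,z)=s^2$, as required in [17, 19]. Like [17], we allow $\ell=0$, which the squared hinge attains on well separated pairs. The strict positivity written in [19] would not remove the lower bounds: adding a small enough constant to $\ell$ affects only the error terms in Lemma 5.

**Definition 2.** A point $x$ is an *$\epsilon$-solution* if $\|\nabla F(x)\|\le\epsilon$ and $F(x)\le F(0)+\epsilon$.

The second condition is an addition to the criterion of [19]. Every descent method meets it. It excludes remote plateaus on which bounded scores saturate and the model is worse than at the start. Our lower bounds also hold if it is relaxed to $F(x)\le F(0)+c_0$, or replaced by $\|x\|\le c_0/\epsilon$.

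### 5.2 Convergence Analysis of Algorithm 1

Although the denominator has no uniform lower bound, its reciprocal has bounded mean. All proofs are in the appendices.

**Lemma 1.** Let $\chi=4\lceil2/s\rceil/(ps^2)$. Under Assumptions 1 and 2:

(a) $\mathbb E_{z\sim\mathcal D_n^+}[1/g_n(x;z)]\le\chi$ for every $x$.

(b) $\nabla F_n$ is $S_F$-Lipschitz, where $S_F=48\chi$.

(c) The estimator (1) satisfies $\mathbb EX=\nabla F_n(x)$ and $\mathbb E\|X\|^2\le16\chi$. It uses at most $1+8\chi$ draws in expectation.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\epsilon\le1/2$ and $N\le\epsilon^{-2}$. Algorithm 1 finds an $\epsilon$-solution with probability at least $0.9$ from $O(\epsilon^{-4}\log(1/\epsilon))$ samples. Each node draws $O(N^{-1}\epsilon^{-4}\log(1/\epsilon))$ samples in expectation. The algorithm has $M=O(\log(1/\epsilon))$, $B=0$ and $Q=O(\epsilon^{-2})$.

### 5.3 Lower Bound with Limited Memory

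The hard instances have no solution before the last lock.

**Lemma 2.** Let $C_1$ be a sufficiently large constant, and let $k\epsilon$ be at most a sufficiently small constant. In both families:

(a) All scores lie in $[0,1]$ and are $C$-regular.

(b) If $F(x)\le F(0)+\Delta/2$ or $\|x\|\le1/(C\epsilon)$, then $G(x)<\Delta$.

(c) If $G(x)<\Delta$ and $|\tau_T|<\delta/2$, then $\|\nabla F(x)\|>\epsilon$.

**Theorem 2.** There is $c_0>0$ with the following property. Let $M,Q\ge1$ and $B\ge0$ be integers with $M+B\le c_0/\epsilon$. There is a dimension $d\le\mathrm{poly}(1/\epsilon)\log(2Q)$ in which every $(M,B,Q)$-algorithm that draws at most
$$\frac{c_0}{(M+B)\,\epsilon^4}$$
samples fails to find an $\epsilon$-solution with probability at least $1/2$, on some instance satisfying Assumptions 1 and 2.

**Corollary 1.** For algorithms with $d\cdot\mathrm{polylog}(1/\epsilon)$ bits of state and $\mathrm{polylog}(1/\epsilon)$ stored examples, the optimal dimension-free sample complexity is $\tilde\Theta(\epsilon^{-4})$.

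**Remark 1.** The corollary covers any debiased or variance-reduced variant of SLATE-M with polylogarithmically many nodes, stored vectors and bits per number. It does not contradict [7, 9]. On our instances the denominator falls to order $\mu=\Theta(k\epsilon^2)$, so the constants in those bounds grow with $1/\epsilon$. The objective itself remains uniformly smooth by Lemma 1.

### 5.4 Lower Bound with Unlimited Memory

**Theorem 3.** Let $K=B+\log_2(2Q)\le c_0/\epsilon$. The conclusion of Theorem 2 holds for $(\infty,B,Q)$-algorithms that draw at most
$$c_0\min\big\{K^{-1/4}\epsilon^{-7/2},\ K^{-1}\epsilon^{-4}\big\}$$
samples.

**Corollary 2.** Let $Q=\mathrm{poly}(1/\epsilon)$. Without a buffer, $\Omega\big(\epsilon^{-7/2}/\log^{1/4}(1/\epsilon)\big)$ samples are necessary. An algorithm that uses $O(\epsilon^{-3})$ samples needs $B=\Omega(1/\epsilon)$, whatever else it stores.

**Remark 2.** Under Assumption 1, the AUROC surrogate $\mathbb E[\ell(x;z,z')\mid y=1,y'=0]$ is a mean of uniformly regular functions. SPIDER [6] finds an $\epsilon$-stationary point of it from $O(\epsilon^{-3})$ samples, with a constant number of vectors and no buffer. The additional cost of AUPRC is therefore caused by the ratio.

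## 6 Conclusion

Under the memory constraint that motivates online serverless AUPRC maximization, the exponent 5 of SLATE-M can be lowered to 4 and no further. Plain gradient descent with an unbiased estimator attains this exponent. Reaching the usual variance-reduced rate would require storing and revisiting polynomially many examples. For single-pass algorithms with unlimited memory, we have placed the optimal exponent in $[7/2,4]$, and its exact value remains open.

## A Supplementary material

### A.1 Basic Lemmas

We use the spherical cap bound [2, Lemma 2.2]. If $\phi$ is uniform on the unit sphere of $\mathbb R^n$ and $\|e\|\le1$, then
$$\Pr(\langle\phi,e\rangle\ge t)\le \exp(-nt^2/2)\qquad(t>0).\tag{4}$$

**Lemma 3.** There are absolute constants $k_0$ and $\theta\le1/20$, with $1/\theta$ an integer, such that the following holds whenever $k\ge k_0$ and $\bar k=\theta k$ is an integer. There are $b_1,\dots,b_k\in\{\pm k^{-1/2}\}^k$ such that, for all $I,S\subseteq[k]$ of size at most $\bar k$ and all $j\in S$,
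$$\operatorname{dist}\big(b_j,\ \operatorname{span}(\{e_i:i\in I\}\cup\{b_{j'}:j'\in S\setminus\{j\}\})\big)\ge0.9.$$

*Proof.* By [16, Theorem 5.39], an $n_1\times n_2$ matrix of independent signs has least singular value at least $\sqrt{n_1}-C'\sqrt{n_2}-t$, except with probability $2e^{-c't^2}$. Here $C'$ and $c'$ are absolute constants.

Let the vectors $\sqrt k\,b_j$ be the columns of a random sign matrix. Apply the bound with $t=\sqrt k/20$ to the rows outside $I$ and the columns in $S$, for all $|I|=|S|=\bar k$. There are at most $(e/\theta)^{2\theta k}$ such pairs. For small $\theta$ and large $k$, with positive probability all these submatrices have least singular value at least $0.9\sqrt k$. This gives the claim, also for smaller sets. ∎

**Lemma 4.** As functions of $\tau\in\mathbb R^T$, the weights $\omega_t$ are nonnegative and sum to at most 1. For all unit vectors $e,e'$,
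$$\sum_t|\partial_e\omega_t|\le C/r,\qquad \sum_t|\partial_e\partial_{e'}\omega_t|\le C/r^2.$$

*Proof.* Toss independent coins with success probabilities $\gamma_0,\dots,\gamma_T$. Then $\omega_t$ is the probability that the last success is at $t-1$, which gives the first claim.

For the rest, it suffices to bound the gradient and Hessian of $P=\sum_tf_t\omega_t$ for arbitrary constants $f_t\in[-1,1]$. Coin $i$ matters only if all later coins fail. Thus $\partial P/\partial\gamma_i$ is $\prod_{l>i}(1-\gamma_l)$ times a function of $\gamma_1,\dots,\gamma_{i-1}$ bounded by 2. Since $\gamma_i\ge0$ and $|\gamma_i''|\le C/r^2$, we also have $(\gamma_i')^2\le C\gamma_i/r^2$. Hence
$$
\|\nabla P\|^2\le\frac C{r^2}\sum_i\gamma_i\prod_{l>i}(1-\gamma_l),\qquad
\sum_{i<j}(\partial_i\partial_jP)^2\le\frac C{r^4}\sum_{i<j}\gamma_i\gamma_j\prod_{l>i,\,l\ne j}(1-\gamma_l).
$$
Each sum on the right adds the probabilities of disjoint events, so it is at most 1. Finally, $P$ is multilinear in $\gamma$, so $|\partial_i^2P|\le C/r^2$. ∎

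## B Proof of the Upper Bound

### B.1 Proof of Lemma 1

We omit the index $n$.

(a) Partition $[0,1]$ into $\lceil2/s\rceil$ intervals of length at most $s/2$. Let $\nu_j$ be the $\mathcal D^+$-probability that $h(x;z)$ lies in interval $j$. For such $z$, we have $g(x;z)\ge p\nu_js^2/4$. Summing over the intervals proves (a). The same argument gives $g(x';z)\ge p\nu_js^2/16$ for $\|x'-x\|\le s/8$. This justifies differentiating under the expectations below.

(b) Assumption 1 gives $\ell\le4$ and $\|\nabla\ell\|\le4\sqrt\ell$, and it makes $\nabla\ell$ $16$-Lipschitz. Therefore
$$\|\nabla g\|\le4\sqrt g,\qquad \nabla\pi=\frac{\mathbb E[(y'-\pi)\nabla\ell]}g,\qquad \|\nabla\pi\|\le\frac4{\sqrt g}.$$
Let a dot denote the derivative along a line at unit speed. Almost everywhere on the line,
$$g\,\nabla\dot\pi=\mathbb E[(y'-\pi)\nabla\dot\ell\,]-\dot\pi\nabla g-\dot g\nabla\pi,$$
so $\|\nabla\dot\pi\|\le48/g$. Integrate along the line, take the expectation over $z$, and apply (a).

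(c) Given $z$, the accepted examples are independent, with density $\ell/g$ relative to $\mathcal D$. In particular, $\mathbb E[y_2\mid z]=\pi$. Since $\nabla\ell=0$ wherever $\ell=0$,
$$
\mathbb E[X\mid z]=\frac{\mathbb E[(\pi-y')\nabla\ell]}g=-\nabla\pi,\qquad
\mathbb E[\|X\|^2\mid z]\le\frac{\mathbb E[\mathbf 1_{\ell>0}\|\nabla\ell\|^2/\ell]}g\le\frac{16}g.
$$
Two acceptances take $8/g$ draws on average. Now apply (a). ∎

### B.2 Proof of Theorem 1

Set $T_0=\lceil11S_F/\epsilon^2\rceil+1$, $J=\lceil8\ln(20T_0)\rceil$ and $n_0=\lceil4\cdot10^4\chi/(N\epsilon^2)\rceil$. Abort after $T_0$ rounds, or if $\|x\|>8/\epsilon$.

Each $\bar X_j$ is unbiased, with mean squared error at most $16\chi/(Nn_0)$. It is therefore within $\epsilon/24$ of $\nabla F(x)$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $0.95$, more than half of the averages are this close in every round.

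On this event, the selected ball has radius at most $\epsilon/12$ and contains a close average. Its center has error at most $\epsilon/8$. Rounding adds at most $\epsilon/8$, so $\|\hat g-\nabla F(x)\|\le\epsilon/4$, and any output is $\epsilon$-stationary.

A step with $\|\hat g\|>3\epsilon/4$ lowers $F$ by at least
$$\frac1{S_F}\Big(\frac12\|\hat g\|^2-\frac\epsilon4\|\hat g\|\Big)\ge\frac{\|\hat g\|^2}{6S_F}.$$
Since $F\in[-1,0]$, there are at most $11S_F/\epsilon^2$ steps, of total length at most $8/\epsilon$. Thus the algorithm does not abort, and its output satisfies $F(x)\le F(0)$.

The only state is the common iterate. It lies in the lattice $\frac{\epsilon}{4S_F\sqrt d}\mathbb Z^d$ and in the ball of radius $8/\epsilon$. By a volume comparison, there are at most $(C/\epsilon^2)^d$ such points.

Each node draws at most $T_0Jn_0(1+8\chi)$ samples in expectation. Aborting when the total exceeds $20N$ times this number costs another $0.05$ in probability. ∎

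## C Proofs of the Lower Bounds

### C.1 Proofs of the Intermediate Lemmas

**Lemma 5.** Let $G,q_1,\dots,q_k$ be $L$-regular with $L\ge1$, and let $\mu\le a^2/4$. Then the scores in Section 4.2 lie in $[0,1]$ and are $CL^2$-regular, and
$$|F-\Phi(a/2)-S_{2\Delta}(G)|\le C\mu.$$
At every point with $|G|<\Delta$, there are $\lambda_1,\dots,\lambda_k\ge0$ such that
$$\Big\|\nabla F-\nabla G-\frac1k\sum_i\lambda_iq_i\nabla q_i\Big\|\le CL\mu.\tag{5}$$
They satisfy $\lambda_i|q_i|\le C\sqrt\mu$, and $\lambda_i\ge\lambda_0$ whenever $|q_i|\le\sqrt\mu$.

*Proof.* The claims about the scores follow from $h_0\in[0,a]$, $|S_a|\le a$ and the chain rule. Write the score of a rare positive as $1-a-o$, with offset $o=\pm S_a(q_i)$.

The common positive contributes
$$-(1-\mu)\frac{(1-\mu)s^2+\mu\alpha_0}{(1-\mu)s^2+\mu\alpha_0+\varrho(1-a-h_0)^2}$$
to $F$, where $\alpha_0$ is its mean loss against the rare positives. We have $0\le\alpha_0\le4$ and $\|\nabla\alpha_0\|,\|\nabla h_0\|\le CL$. The denominator is at least $s^2/2$. So this term differs from $\Phi(h_0)=\Phi(a/2)+S_{2\Delta}(G)$ by at most $C\mu$ in value and $CL\mu$ in gradient.

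A rare positive has loss $o_+^2$ against the negative. It has loss zero against the common positive, because $3a<1-s$. Its mean loss $\alpha$ against the rare positives lies in $[s^2/4,9s^2/4]$, and $\|\nabla\alpha\|\le CL$. Its precision therefore satisfies
$$
\pi=\frac{\mu\alpha}{\mu\alpha+\varrho o_+^2},\qquad
0\le\frac{\partial\pi}{\partial\alpha}\le\frac1{4\alpha},\qquad
\frac{\partial\pi}{\partial o}=-\frac{2\mu\alpha\varrho\,o_+}{(\mu\alpha+\varrho o_+^2)^2}.
$$
Together, the rare positives contribute at most $\mu$ to $|F|$. Their dependence on $\alpha$ contributes at most $CL\mu$ to the gradient.

Within pair $i$, only a member with positive offset contributes through $o$. That contribution is $\lambda_iq_i\nabla q_i/k$, where
$$\lambda_i=\frac{\mu^2\alpha\varrho}{\big(\mu\alpha+\varrho S_a(q_i)^2\big)^2}\cdot\frac{S_a(q_i)S_a'(q_i)}{q_i}\ \ge0.$$
The second factor is taken to be 1 at $q_i=0$. Maximizing over the value of $S_a(q_i)$ gives $\lambda_i|q_i|\le C\sqrt\mu$. If $|q_i|\le\sqrt\mu\le a/2$, the second factor is 1 and the first is at least $\lambda_0$. ∎

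**Proof of Lemma 2(a).** Note that $\epsilon\le\delta\le r$, $\delta\le1$ and $\delta/k=C\epsilon$. First view (3) as a function of $(\tau,v,c)$.

- The term $4\epsilon\sum_t\zeta(\tau_t)$ has gradient norm at most $4\epsilon\sqrt T\le C$ and Hessian norm at most $C\epsilon/\delta\le C$.
- Each $\Theta_t\beta(\tau_t)$ has value, gradient and Hessian bounded by $\delta$, $C$ and $C/\delta$. By Lemma 4, $4\epsilon\sum_t\omega_t\Theta_t\beta(\tau_t)$ is $C$-regular.
- By Lemma 4, the first and second derivatives of $\sigma$ are bounded by $C\delta/r$ and $C\delta/r^2$. Since $\Pi$ is $1$-Lipschitz and bounded by $\delta$, the Huber terms are $C$-regular.

In Family I, $q_i$ is linear with gradient norm $\sqrt2$. In Family II, its gradient is bounded by $C$ and its Hessian by $C\sqrt\mu/r^2\le C$.

The map $w\mapsto\tau$ and the last term of (3) have bounded first and second derivatives. Hence $G$ and all $q_i$ are $C$-regular, uniformly in $C_1\ge2$. Lemma 5 applies, because $\mu=Ck\epsilon^2$ is small. ∎

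**Proof of Lemma 2(b).** The first term of (3) has absolute value at most $4\epsilon(2rT+\delta)\le\Delta/2$. The other terms are nonnegative, and $0\le G(0)\le\delta^2$. If $G(x)\ge\Delta$, Lemma 5 gives
$$F(x)-F(0)\ge\Delta-\delta^2-C\mu>\Delta/2.$$
If $\|x\|\le1/(C\epsilon)$ for a large enough $C$, the last term of (3) vanishes. The Huber terms then total at most $(\delta/k)(2\|x\|+\delta)<\Delta/2$. ∎

**Proof of Lemma 2(c).** Suppose that $\|\nabla F(x)\|\le\epsilon$. The bounds just given and $G<\Delta$ imply $|G|<\Delta$ and $\|w\|<R$. So (5) applies, and $\tau_t=\langle u_t,w\rangle$ near $x$. Put $f=(\lambda_iq_i)_{i\in[k]}$, so that $\|f\|\le C\sqrt{k\mu}\le C\delta$.

*Step 1: the point is in front of a lock.* For every $t$,
$$\langle u_t,\nabla F\rangle=-4\epsilon\big[\zeta'(\tau_t)+\omega_t\Theta_t\beta'(\tau_t)\big]+\mathrm{rem}_t.$$
The remainder has three sources:

- Derivatives of the weights in the first term of (3) contribute at most $C\epsilon\delta/r$.
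- The derivative of $\sigma$ enters through $H$ in Family I and through $q$ in Family II. It contributes at most $C(\delta/k)(\delta/r)$.
- The last term of (3) and the error in (5) contribute at most $C/R+C\mu$.

Thus $|\mathrm{rem}_t|\le C\epsilon/C_1+Ck\epsilon^2\le\epsilon$, and so
$$\zeta'(\tau_t)+\omega_t\Theta_t\beta'(\tau_t)\le\tfrac12\qquad\text{for all }t.\tag{6}$$
By (2), no $|\tau_t|$ lies in $[\delta,r]$. Hence every $\gamma_t$ is 0 or 1, and $\gamma_T=0$. From now on, let $t-1$ be the last index with $\gamma_{t-1}=1$. Then $\omega_t=1$, $\sigma(w)=\sigma_t$ and $|\tau_t|<\delta$.

It suffices to show $\|v-A\sigma_t\|\le\delta/4$. This gives $\Theta_t=1$, so the left side of (6) equals 1, a contradiction.

*Step 2: $c$ is close to the key and $v$ is small.* The $v$-gradient of the first term of (3) has norm at most $24\epsilon$. The error in (5) is at most $\epsilon$. Multiplying the $v$-block of (5) by $k$ gives
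$$\|\kappa\Pi(v)+Af\|\le26k\epsilon=\kappa^2\delta.\tag{7}$$
In particular, $\|f\|\le2\kappa\delta$.

In Family I, the $c$-block gives $\|\Pi(c-\sigma_t)-f\|\le\kappa^2\delta$. Thus $\|\Pi(c-\sigma_t)\|\le3\kappa\delta<\delta$, and so
$$\|c-\sigma_t\|\le3\kappa\delta.\tag{8}$$
In Family II, (8) is trivial. In both cases, $\|c\|\le2\delta$.

Now $\langle Af,v-Ac\rangle=\langle f,q\rangle\ge0$. Therefore (7) implies
$$\langle\Pi(v),v-Ac\rangle\le\kappa\delta\|v-Ac\|.$$
If $\|v\|\ge4\delta$, the left side is at least $\delta\|v\|/2$ and the right side is at most $3\kappa\delta\|v\|/2$, which is impossible. Hence $\Pi(v)=\eta v$ for some $\eta\in[1/4,1]$.

*Step 3: $v$ opens the lock.* Dividing (7) by $\kappa\eta$ gives $\|v+Af/(\kappa\eta)\|\le4\kappa\delta$. So the component $v_\perp$ of $v$ orthogonal to the range of $A$ has norm at most $4\kappa\delta$. Applying $A^\top$ and using (8), we obtain
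$$\Big(1+\frac{\lambda_i}{\kappa\eta}\Big)q_i=E_i-\sigma_{t,i}\qquad\text{for a vector }E\text{ with }\|E\|\le7\kappa\delta.$$
Recall that $|\sigma_{t,i}|=\sqrt\mu/2$. If $|q_i|>\sqrt\mu$, this identity gives $|q_i|\le2|E_i|$. Otherwise $\lambda_i\ge\lambda_0$, and it gives $|q_i|\le|E_i|+\kappa|\sigma_{t,i}|/\lambda_0$.

Thus $\|q\|\le(14+1/\lambda_0)\kappa\delta$. Since $v-A\sigma_t=v_\perp+Aq+A(c-\sigma_t)$ and $\lambda_0\le1$,
$$\|v-A\sigma_t\|\le(21+1/\lambda_0)\kappa\delta\le\delta/4.\qquad∎$$

### C.2 Proofs of Theorems 2 and 3

We use Family I for Theorem 2 and Family II for Theorem 3. Let $k\ge k_0$ be the least integer for which $\bar k=\theta k$ is an integer that is at least $40(M+B)$ or $40K$, respectively. Taking $c_0$ small makes $k\epsilon$ small enough for Lemma 2. Set
$$m=\lfloor\bar k/(80\mu)\rfloor=\Theta(\epsilon^{-2}).$$
Fix an algorithm that draws at most $mT/2$ samples. The samples form an i.i.d. stream of pairs of types. This stream, the seed, $A$, the directions and the keys are mutually independent.

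**An ideal run.** For $1\le t\le T+1$, let $\mathcal I_t$ be the instance obtained by replacing $\tau_t,\dots,\tau_T$ with zero. It does not involve $u_t,\dots,u_T$, the keys after $\sigma_t$, or $\Theta_t,\dots,\Theta_T$.

The ideal run has a counter $t$, initially 1. In each round, if $t\le T$ and some chosen point fits lock $t$, the counter increases by one. The round is then answered from the instance indexed by the updated counter.

An *accident* occurs if a query point or the output is chosen while the counter is $t$ and has $|\tau_i|\ge\delta/2$ for some $i\ge t$. While the counter is at most $i$, the ideal run has not used $u_i$. Also, $\tau_i$ is the inner product of $u_i$ with a vector of norm at most $2R$. By (4), the probability of an accident is at most
$$2(Q+1)T\exp\big(-D\delta^2/(32R^2)\big).\tag{9}$$

Suppose that a point has $|\tau_i|<\delta/2$ for all $i\ge t$. Near it, $\zeta(\tau_i)=\gamma_i=0$ for $i\ge t$, and $\omega_i=0$ for $i>t$. So the true scores agree there with those of $\mathcal I_{t+1}$. If the point does not fit lock $t$, they also agree with those of $\mathcal I_t$. Hence the ideal and real runs coincide unless there is an accident.

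*Stage $t$* consists of the rounds answered from $\mathcal I_t$. It is *short* if it draws at most $m$ samples and the counter then reaches $t+1$.

**Claim.** For large enough $D$, each stage $t\le T$ is short with probability at most $1/5$.

A *configuration* $\mathsf C$ consists of the round number, the position in the stream, the state and the types in the buffer. Its *continuation* runs the algorithm from $\mathsf C$ with all answers taken from $\mathcal I_t$. It is cut off when it requests more than $m$ samples or more than $Q$ points. Let $I(\mathsf C)$ be the set of $i$ for which a type $(i,\pm)$ is in the buffer or among the next $m$ samples.

Let $\mathsf C_t$ be the configuration at the start of the round in which the counter reaches $t$, if it does. Let $\mathsf C_1$ be the initial configuration. The key $\sigma_t$ and the unread samples are independent of the history that determines $\mathsf C_t$. If stage $t$ is short, the continuation of $\mathsf C_t$ contains a point that fits lock $t$.

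The next $m$ samples contain at most $2\mu m\le\bar k/40$ rare positives in expectation. Since $B\le\bar k/2$, Markov's inequality gives
$$\Pr\big(|I(\mathsf C_t)|>\bar k\big)\le1/20.\tag{10}$$

*Proof of the claim for Family II.* In $\mathcal I_t$, the function $G$ does not involve $\sigma_t$, and $q_i$ involves only its $i$th coordinate. Condition on everything except the coordinates of $\sigma_t$ outside $I(\mathsf C_t)$. This fixes all points of the continuation.

Suppose that $|I(\mathsf C_t)|\le\bar k$, so at least $0.95k$ signs remain uniform. A point that fits lock $t$ has $v_i\sigma_{t,i}\le0$ in at most $k/4$ coordinates. By Hoeffding's inequality, this has probability at most $\exp(-2\cdot0.225^2k)\le e^{-k/10}$. With (10), the stage is short with probability at most $1/20+Qe^{-k/10}\le1/5$.

*Proof of the claim for Family I.* Condition on everything except $A$ and $\sigma_t$. Say that a point *hits* $j$ if $\|v-\delta Ab_j\|\le\delta/2$. Let $\mathcal J(\mathsf C)$ be the set of $j$ for which the continuation of $\mathsf C$, run with $\sigma_t=\delta b_j$, hits $j$.

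Fix a configuration with $|I(\mathsf C)|\le\bar k$. Concatenate its $k$ continuations into one sequence of at most $kQ$ points. The answers depend on $A$ in only two ways:

- The rare positives use $Ae_i$ for $i\in I(\mathsf C)$.
- The common positive uses $Ab_j$ through the factors $\Theta_i$ whose key is $\delta b_j$. These factors vanish near any point that does not hit $j$.

If $|\mathcal J(\mathsf C)|\ge\bar k$, the sequence hits at least $\bar k$ distinct indices. List the first $\bar k$ of them as $j_1,\dots,j_{\bar k}$, with their first hitting positions $n_1\le\dots\le n_{\bar k}$. There are at most $(k^2Q)^{\bar k}$ possible lists.

Fix one list and simulate the sequence as follows. At position $n$, replace every $\Theta_i$ by zero unless its key is $\delta b_{j_l}$ for some $l$ with $n_l\le n$. If the list is the true one, the simulation reproduces the points through position $n_{\bar k}$.

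In the simulation, point $n_l$ is determined by the restriction of $A$ to the fixed subspace
$$V_l=\operatorname{span}\big(\{e_i:i\in I(\mathsf C)\}\cup\{b_{j_1},\dots,b_{j_{l-1}}\}\big).$$
The same restriction determines whether the earlier listed hits occur. Given it, Lemma 3 shows that $Ab_{j_l}$ is a known vector plus $\nu\phi$. Here $\nu\ge0.9$, and $\phi$ is uniform on the unit sphere of a subspace of dimension at least $TD-k$.

A hit puts $\phi$ within distance $5/9$ of a known vector. Then $\phi$ has inner product at least $1/2$ with a known unit vector. By (4), this has conditional probability at most $e^{-(TD-k)/8}$. Multiplying over $l$ and summing over the lists gives
$$\Pr\big(|\mathcal J(\mathsf C)|\ge\bar k\big)\le\big(k^2Q\,e^{-(TD-k)/8}\big)^{\bar k}.$$

There are at most $Q(mT+1)(2k+3)^B2^{Md}$ configurations. For $D\ge k$ we have $d\le3TD$, so $\bar k\ge40M$ implies $2^{Md}\le e^{\bar kTD/16}$. Therefore, except with probability
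$$Q(mT+1)(2k+3)^B\big(k^2Q\,e^{k/8-TD/16}\big)^{\bar k},\tag{11}$$
every configuration with $|I(\mathsf C)|\le\bar k$ has $|\mathcal J(\mathsf C)|<\bar k$.

Choose $D=\mathrm{poly}(1/\epsilon)\log(2Q)$ so that (9) and (11) are each at most $1/10$. The index of $\sigma_t$ is uniform and independent of $\mathcal J(\mathsf C_t)$. With (10), the stage is short with probability at most $1/20+1/10+\theta\le1/5$. This proves the claim. In Family II, we choose $D$ using (9) alone.

**Conclusion of the proofs.** If the counter reaches $T+1$ within $mT/2$ samples, at least $T/2$ stages are short. By the claim and Markov's inequality, this has probability at most $2/5$.

So with probability at least $1/2$, there is no accident and the counter stays at most $T$. The real output then has $|\tau_T|<\delta/2$. By Lemma 2, it is not an $\epsilon$-solution, even under either variant stated after Definition 2. By averaging, the algorithm fails with this probability on some fixed instance.

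The scores are $L$-regular for a constant $L\ge1$. Replacing $h(x;z)$ with $h(x/L;z)$ gives Assumption 1 and changes $\epsilon$ only by the factor $L$.

Finally, $mT=\Theta(1/(\epsilon^3r))$. In Family I we have $r=\Theta((M+B)\epsilon)$, which proves Theorem 2. In Family II we have $r=\Theta(\max\{K\epsilon,\,K^{1/4}\epsilon^{1/2}\})$, which proves Theorem 3. ∎
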